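# On the size of equivariant representations of impredicative universe levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Géran gave a canonical form for the universe levels built from variables, zero, successor, max and imax. It can be exponentially large. We ask how small a canonical form can be if, like his, it is a term modulo associativity and commutativity and it commutes with the renaming of variables. Arbitrary auxiliary symbols and sharing are allowed.

When a level is measured by its number $N$ of distinct subterms, the optimal worst-case size is $2^{\Theta(N)}$, so Géran's form is optimal up to the constant in the exponent. When a level is written as a tree with $N$ nodes, his form is not optimal: we construct one of size $2^{O(\sqrt N\log^2N)}$, and we prove a lower bound of $2^{\Omega(\log^3N)}$. For trees of nested sublevels, we obtain the matching bounds $2^{\Theta(\sqrt N\log N)}$. The lower bounds need no complexity assumption.

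## 1 Introduction

To check a universe polymorphic proof in a logical framework, one has to recognise when two level expressions denote the same universe. In the $\lambda\Pi$-calculus modulo rewriting, this is done by rewriting both to a canonical form. These forms are small for predicative hierarchies. With an impredicative universe, as in Lean, the known form can be exponentially larger than the level it represents.

The goal of this paper is to find out how much of this growth could be avoided by choosing other symbols. We first recall the levels and their known representation. Then we define the class of representations with which it is compared.

### Levels

**Definition 1 (Levels).** Let $\mathcal X$ be a countably infinite set of variables. The levels are given by
$$t ::= 0\mid x\mid s(t)\mid \max(t,t)\mid \operatorname{imax}(t,t).$$
The value $[\![t]\!]_\sigma$ under a valuation $\sigma:\mathcal X\to\mathbb N$ is computed with the usual successor and maximum, and with $\operatorname{imax}(i,0)=0$ and $\operatorname{imax}(i,j+1)=\max(i,j+1)$. We write $t=_{\mathcal L}t'$ or $t\le_{\mathcal L}t'$ when the values are so related under every valuation.

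### Sublevels

Let $E$ be a finite set of variables. Géran's *sublevels* are $\mathcal A(E,x,k)$, with $x\in E$ and $k\ge0$, and $\mathcal B(E,k)$, with $k\geq 1$. Both have value $0$ if $\sigma$ vanishes somewhere on $E$. Otherwise their values are $\sigma(x)+k$ and $k$.

**Theorem 2 ([11, Section 3]).** Each level $t$ is equivalent to the maximum of exactly one finite set of pairwise incomparable sublevels. This maximum is its *minimal representation* $\operatorname{repr}(t)$.

Substituting minimal representations for variables puts sublevels inside sublevels. One binary symbol is enough to write the resulting terms.

**Definition 3 (Nested sublevels).** The *guarded levels* extend the levels with a symbol $\operatorname{guard}$, interpreted by $\operatorname{guard}(i,0)=0$ and $\operatorname{guard}(i,j+1)=i$. A *nested sublevel* is a guarded level without $\operatorname{imax}$.

For instance, $\mathcal A(\{x,x'\},x,1)$ is $\operatorname{guard}(\operatorname{guard}(s(x),x),x')$.

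### Representations

Terms modulo associativity and commutativity (AC) have both ordered and unordered arguments. We allow both, over any signature.

**Definition 4 (Expressions).** An *expression* is a variable, a symbol applied to a finite list of expressions, or a symbol applied to a finite multiset of expressions. Its *length* is the number of nodes of its syntax tree. Its *size* is the number of its distinct subexpressions.

The size counts nodes under maximal sharing, and it is at most the length. Guarded levels are expressions whose arguments are lists. A *renaming* is a permutation of $\mathcal X$ that moves finitely many variables. It acts on expressions and leaves the symbols unchanged.

**Definition 5 (Equivariant representation).** An *equivariant representation* of the levels is a map $R$ from levels to expressions such that

1. $R(t)=R(t')$ if and only if $t=_{\mathcal L}t'$;
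2. $R(\pi t)=\pi R(t)$ for every renaming $\pi$.

The definition is the same for guarded levels and for nested sublevels.

By uniqueness, $\operatorname{repr}$ is equivariant. So is the normal form in a faithful convergent encoding whose level variables are variables of the framework (Section 5).

**Remark 6.** No lower bound on size holds without condition 2. One could enumerate the levels and send $t$ to the first equivalent level of least size.

### Related work

For levels without $\operatorname{imax}$, Voevodsky's form [17] is equivariant, and its length is polynomial in the size of the level. Genestier [10] and Blanqui [3] compute it by rewriting. The impredicative form is due to Géran [11, 12], and Blanqui and Vaishnav use it to translate Lean to Dedukti [4]. The systems of [11] and [4] number the variables in order to sort sets, and their output is the sorted minimal representation. We know of no earlier lower bound that applies to other representations of levels, and of no subexponential equivariant one.

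Our lower bound method comes from finite model theory. Even numbers of flips over a graph go back to Cai, Fürer and Immerman [7]. Supports of hereditarily finite sets were used by Blass, Gurevich and Shelah [5]. Sets fixed by more flips than the structure they describe appear in Dawar, Richerby and Rossman [9] and in Pago [15]. The closest argument that we know is in a recent separation result for choiceless computation [18, Section 4], which bounds supports through the homomorphisms that vanish on part of a stabiliser. Proposition 9 is of this kind. Our group is chosen so that the bound matches the number of symbols needed to write a level. Exponential bounds caused by a prescribed automorphism group also occur in Liebeck's work [14]. The use of Hadamard codewords to gain a logarithmic factor resembles [8].

The upper bound uses the fact that a Boolean formula is the sign of a polynomial whose degree is about the square root of its length. This was proved through quantum query algorithms [1, 13, 16].

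### Contribution and outline

We prove the following worst-case bounds. Each lower bound concerns the *size* of every equivariant representation. Each upper bound concerns the *length* of a computable one over a finite signature.

| Input | $N$ is its | Lower bound | Upper bound |
|---|---|---|---|
| Level | size | $2^{\Omega(N)}$ | $2^{O(N)}$, by $\operatorname{repr}$ |
| Nested sublevel | length | $2^{\Omega(\sqrt N\log N)}$ | $2^{O(\sqrt N\log N)}$ |
| Level | length | $2^{\Omega(\log^3N)}$ | $2^{O(\sqrt N\log^2N)}$ |

The first two lines are tight up to the constant in the exponent. The third leaves a gap. It still shows that polynomial size is impossible, and that $\operatorname{repr}$, which needs $2^{\Omega(N)}$ there, can be improved.

In Section 2, we build a group of renamings such that every small expression fixed by it has one more symmetry. In Section 3, we write levels that have the symmetries of the group and lack the additional one, which gives the lower bounds. Section 4 constructs the smaller representation, and Section 5 states the consequences for rewriting. Routine verifications are in the appendices.

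## 2 Symmetries of small expressions

An equivariant representation has exactly the symmetries of the function it represents: $\pi R(t)=R(t)$ if and only if $\pi t=_{\mathcal L}t$. In this section, we show that having exactly the right symmetries can force an expression to be large.

### 2.1 A group of renamings

For a set $I$ of vertices of a graph, let $\partial I$ be the set of edges with exactly one end in $I$. There is a constant $h>0$ such that, for every large enough even $n$, some simple 3-regular graph on $n$ vertices satisfies
$$|\partial I|\ge h\min(|I|,\,n-|I|)\quad\text{for all } I \tag{1}$$
(see [6]). We fix such a graph, with vertex set $V$ and edge set $D$, and an integer $r\ge1$.

The *coordinates* are the elements of $C=D\times\{1,\dots,r\}$. Let $C_v$ be the set of the $3r$ coordinates whose edge is incident to $v$. Each coordinate is in exactly two of these sets. Let $U=\mathbb F_2^C$, with its usual dot product and basis $(\delta_c)_{c\in C}$. Let $U_v$ be the subspace of the vectors supported in $C_v$, and let $b_v$ be the projection of $b\in U$ on $U_v$.

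A *cell* is a pair $p=(v,w)$ with $v\in V$ and $w\in U_v$. There are $n8^r$ cells. We take two variables $x_p^0$ and $x_p^1$ for each cell, with exponents in $\mathbb F_2$, and we call $X$ the set of all these variables.

**Definition 7.** For $a,b\in U$ and $z\in\mathbb F_2^V$, the renaming $\rho(a,b,z)$ fixes the variables outside $X$ and sends
$$x_{v,w}^{\varepsilon}\ \longmapsto\ x_{v,\,w+b_v}^{\,\varepsilon+z_v+a\cdot w}.$$
We write $z(I)=\sum_{v\in I}z_v$ and set
$$G=\{\rho(a,b,z)\mid z(V)=0\}.$$
We also write $\tau_z=\rho(0,0,z)$. The *flip* $\tau_v$ is $\tau_z$ for $z$ the indicator of $\{v\}$.

A single flip is not in $G$. To describe products, let $\langle a,b\rangle\in\mathbb F_2^V$ be the vector with entry $a\cdot b_v$ at $v$. An edge with both ends in $I$ is counted twice, so
$$\langle a,b\rangle(I)=\sum_{c\in\partial I\times\{1,\dots,r\}}a_cb_c,\qquad\text{and in particular}\quad\langle a,b\rangle(V)=0.\tag{2}$$

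**Proposition 8.** The set $G$ is a group, and $\rho(a,b,z)\mapsto(a,b)$ is a surjective homomorphism from $G$ to $U\times U$. We have $\tau_z\tau_{z'}=\tau_{z+z'}$. The commutator of $\rho(a,b,z)$ and $\rho(a',b',z')$ is $\tau_\zeta$, where $\zeta=\langle a',b\rangle+\langle a,b'\rangle$.

### 2.2 Supports

A large subgroup of $G$ has many commutators. We use this to show that it contains all the double flips outside a small set of vertices.

**Proposition 9.** Let $e$ be an expression whose orbit under $G$ has fewer than $2^{hrn/4}$ elements. There is a set $T(e)\subseteq V$ with $|T(e)|<n/2$ such that $\tau_v\tau_{v'}e=e$ for all $v,v'\notin T(e)$.

*Proof.* Let $H$ be the stabiliser of $e$ in $G$, and let $L$ be its image in $U\times U$. The index of $L$ is at most that of $H$, so the subspace $L$ has codimension less than $hrn/4$. Set
$$Z=\{z\mid\tau_z\in H\},\qquad \mathcal I=\{I\subseteq V\mid z(I)=0\text{ for all }z\in Z\}.$$
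Then $Z$ is a subspace of $\mathbb F_2^V$, and $\mathcal I$ is its orthogonal when sets are identified with their indicators. So $\mathcal I$ is closed under symmetric difference. It contains $V$, so it is also closed under complement.

Let $I\in\mathcal I$. The group $H$ contains the commutators of its elements. By Proposition 8 and (2),
$$\sum_{c\in\partial I\times\{1,\dots,r\}}(a'_cb_c+a_cb'_c)=0\qquad\text{for all }(a,b),(a',b')\in L.$$
The left-hand side is a nondegenerate bilinear form on a space of dimension $2r|\partial I|$. The projection of $L$ on this space is contained in its own orthogonal, so its codimension is at least $r|\partial I|$. A surjective linear map does not increase codimension, hence $r|\partial I|<hrn/4$. By (1), either $I$ or its complement has fewer than $n/4$ elements.

Let $\mathcal I_0=\{I\in\mathcal I\mid |I|<n/4\}$. The symmetric difference of two members of $\mathcal I_0$ is in $\mathcal I$, and its complement has more than $n/2$ elements. It is therefore in $\mathcal I_0$, which is thus a subspace.

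Let $T(e)$ be the union of the members of $\mathcal I_0$. Each vertex of $T(e)$ defines a nonzero linear form on $\mathcal I_0$, so it belongs to exactly half of the members. Their average cardinality is then $|T(e)|/2$, and this gives $|T(e)|<n/2$.

Finally, let $v,v'\notin T(e)$. A member of $\mathcal I_0$ contains neither vertex, and its complement contains both. The sum of the indicators of $v$ and $v'$ is therefore orthogonal to all of $\mathcal I$. It belongs to $Z^{\perp\perp}=Z$. ∎

### 2.3 One more symmetry

Two sets of fewer than $n/2$ vertices cannot cover $V$. This lets us pass from double flips to single ones.

**Theorem 10.** An expression that is fixed by $G$ and has size less than $2^{hrn/4}$ is fixed by some flip $\tau_v$.

*Proof.* The group $G$ permutes the subexpressions, so Proposition 9 applies to each of them. We show by induction on the subexpression $e$ that $\tau_ve=e$ for every $v\notin T(e)$.

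Suppose that $e$ is a variable moved by $\tau_v$. Then $e=x_{v,w}^\varepsilon$. Choose $v'\ne v$ outside $T(e)$. The flip $\tau_{v'}$ fixes $e$, so $\tau_v\tau_{v'}$ moves it, a contradiction.

Now suppose that $e$ is a symbol applied to arguments, and let $e'$ be one of them. Choose $v'\notin T(e)\cup T(e')$ and set $\gamma=\tau_v\tau_{v'}$. Then $\gamma e=e$. By the induction hypothesis, $\tau_{v'}e'=e'$, so $\gamma e'=\tau_ve'$.

- If the arguments form a list, $\gamma$ fixes each of them, so $\tau_ve'=e'$.
- If they form a multiset, $\gamma$ preserves multiplicities, so $\tau_ve'$ is an argument with the same multiplicity as $e'$. This holds for every argument and $\tau_v$ is injective, so $\tau_v$ fixes the multiset.

In both cases, $\tau_ve=e$. ∎

## 3 Levels without a small representation

We now look for short levels that are invariant under $G$ and under no flip. We first describe the function to be computed, and then we write it in three ways.

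### 3.1 The function

A *table* is a map $\varphi$ from the cells to $\mathbb F_2$, and its *graph* is $E_\varphi=\{x_p^{\varphi(p)}\mid p\text{ a cell}\}$. The table is *even* if $\sum_v\varphi(v,0)=0$. It is *affine* if there are $a\in U$ and $z\in\mathbb F_2^V$ such that $\varphi(v,w)=z_v+a\cdot w$ for every cell.

A set $E\subseteq X$ has a *conflict* if it contains both variables of some cell. It is *accepted* if it has a conflict or is the graph of an even affine table.

We fix a variable $y\notin X$. For a valuation $\sigma$, we write $E_\sigma=\{x\in X\mid\sigma(x)>0\}$ and $\mu(\sigma)=\max_{x\in X}\sigma(x)$.

**Definition 11.** A guarded level $t$ is *hard* if, for every $\sigma$,
$$[\![t]\!]_\sigma=\begin{cases}\max(\mu(\sigma),\sigma(y))&\text{if }E_\sigma\text{ is accepted,}\\ \mu(\sigma)&\text{otherwise.}\end{cases}$$

**Proposition 12.** If $t$ is hard and $R$ is an equivariant representation defined on $t$, then $R(t)$ has size at least $2^{hrn/4}$.

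*Proof.* The renaming $\rho(a,b,z)$ preserves conflicts. It sends the graph of the affine table $\varphi(v,w)=z'_v+a'\cdot w$ to the graph of
$$\psi(v,w)=z'_v+z_v+(a'+a)\cdot b_v+(a'+a)\cdot w.$$
This table is affine, and (2) gives $\sum_v\psi(v,0)=z'(V)+z(V)$. So $G$ permutes the accepted sets.

For $\pi\in G$, we have $[\![\pi t]\!]_\sigma=[\![t]\!]_{\sigma\circ\pi}$ and $E_{\sigma\circ\pi}=\pi^{-1}E_\sigma$, while $\mu$ and the value of $y$ are unchanged. Hence $\pi t=_{\mathcal L}t$, and $G$ fixes $R(t)$.

Now let $\sigma$ be $1$ on the graph of the zero table, $2$ on $y$, and $0$ elsewhere. A flip turns the zero table into one that is not even. So $[\![t]\!]_\sigma=2$ and $[\![\tau_vt]\!]_\sigma=1$ for every $v$. No flip fixes $R(t)$, and we conclude by Theorem 10. ∎

### 3.2 The local conditions

A *positive CNF* is a conjunction of nonempty disjunctions of variables. We evaluate it at a set $E$ by making exactly the variables of $E$ true.

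Consider a linear equation on the values of a table at $m$ distinct cells $p_1,\dots,p_m$. On graphs of tables, it is expressed by $2^{m-1}$ positive clauses: one clause $\bigvee_ix_{p_i}^{\varepsilon_i+1}$ for each tuple $(\varepsilon_i)$ that violates it. Being affine only needs equations on four cells.

**Proposition 13.** There is a positive CNF $\Psi$ with $O(n8^r)$ occurrences of variables such that a set $E\subseteq X$ without conflict satisfies $\Psi$ if and only if it is the graph of an affine table.

Next, we turn clauses into levels. The symbol $\operatorname{imax}$ lets the value of its second argument through, but this value will be absorbed by $\mu(\sigma)$.

**Definition 14.** A guarded level $u$ *tests* a property $P$ of subsets of $X$ if $\max(\mu(\sigma),[\![u]\!]_\sigma)$ equals $\max(\mu(\sigma),\sigma(y))$ when $P(E_\sigma)$ holds, and equals $\mu(\sigma)$ otherwise.

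For a positive CNF $\Phi$ over $X$ with $k$ clauses, we set
$$u\triangleright\Phi=\operatorname{imax}(\cdots\operatorname{imax}(u,m_1)\cdots,m_k),$$
where $m_i$ is the maximum of the variables of the $i$-th clause. In a level, a maximum of several arguments stands for nested binary maxima.

**Proposition 15.** The level $y$ tests the true property, and $0$ tests the false one. If $u$ tests $P$ and $u'$ tests $P'$, then $\max(u,u')$ tests $P\vee P'$ and $u\triangleright\Phi$ tests $P\wedge\Phi$. The same holds if $\triangleright$ is defined with $\operatorname{guard}$ instead of $\operatorname{imax}$.

We call $u$ a *parity test* if it tests a property that holds for the graph of a table exactly when the table is even. Nothing is required on other sets. By Propositions 13 and 15, if $u$ is a parity test, then
$$t[u]=\max\Big(\max_{x\in X}x,\ \ \max_p\big(y\triangleright(x_p^0\wedge x_p^1)\big),\ \ u\triangleright\Psi\Big)$$
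is hard. Since $u$ is inserted only once, the size and the length of $t[u]$ exceed those of $u$ by $O(n8^r)$.

### 3.3 The parity

It remains to write a parity test. We use three classical ways of computing a parity: a branching program of width two, a balanced formula, and a formula of depth three. Each time, we choose $r$ so that the local conditions cost about as much as the parity.

**Theorem 16 (Lower bounds).** There is a constant $c>0$ such that, for every large enough $N$:

1. some level of size at most $N$ has an image of size at least $2^{cN}$ under every equivariant representation of the levels;
2. some nested sublevel of length at most $N$ has an image of size at least $2^{c\sqrt N\log N}$ under every equivariant representation of the nested sublevels;
3. some level of length at most $N$ has an image of size at least $2^{c\log^3N}$ under every equivariant representation of the levels.

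None of these terms uses the successor.

*Proof.* (1) List the vertices as $v_1,\dots,v_n$. Set $u_0^0=y$, $u_0^1=0$ and
$$u_i^\varepsilon=\max\big(\operatorname{imax}(u_{i-1}^{\varepsilon},x^0_{v_i,0}),\ \operatorname{imax}(u_{i-1}^{\varepsilon+1},x^1_{v_i,0})\big).$$
By Proposition 15 and induction, $u_i^\varepsilon$ tests a property that holds for $E_\varphi$ exactly when $\sum_{j\le i}\varphi(v_j,0)=\varepsilon$. So $u_n^0$ is a parity test of size $O(n)$. With $r=1$, the hard level $t[u_n^0]$ has size $O(n)$. We can take $n=\Theta(N)$, and Proposition 12 gives the bound $2^{hn/4}$.

(2) Set $q_{\{v\}}^\varepsilon=x_{v,0}^\varepsilon$. Split a set $I$ of at least two vertices into parts $J$ and $J'$ whose cardinalities differ by at most one, and set
$$q_I^\varepsilon=\max\big(\operatorname{guard}(q_J^0,q_{J'}^{\varepsilon}),\ \operatorname{guard}(q_J^1,q_{J'}^{\varepsilon+1})\big).$$
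Whether $q_I^\varepsilon$ is nonzero depends only on $E_\sigma$. When $E_\sigma=E_\varphi$, it is nonzero exactly if $\sum_{v\in I}\varphi(v,0)=\varepsilon$. So $u=\operatorname{guard}(y,q_V^0)$ is a parity test, of length $O(4^{\lceil\log_2n\rceil})=O(n^2)$.

Take $r=\lfloor(\log_2n)/3\rfloor$, so that $8^r\le n$, and define $\triangleright$ with $\operatorname{guard}$. Then $t[u]$ is a hard nested sublevel of length $O(n^2)$. We can take $n=\Theta(\sqrt N)$, and then $rn=\Theta(\sqrt N\log N)$.

(3) Let $m=\lceil\sqrt n\rceil$, and partition $V$ into at most $m$ blocks of at most $m$ vertices. Consider an assignment of one bit to each block, with total sum $0$. On graphs of tables, the condition that the values $\varphi(v,0)$ in every block sum to its bit is a positive CNF $\Phi$. It has at most $m2^{m-1}$ clauses, each of at most $m$ variables.

The maximum $u$ of the levels $y\triangleright\Phi$ over all such assignments is a parity test of length $O(m^24^m)$. With $r=m$, the hard level $t[u]$ has length $2^{O(\sqrt n)}$. We can take $n=\Theta(\log^2N)$, and then $rn=\Theta(\log^3N)$. ∎

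## 4 A smaller representation

This section is dedicated to the upper bounds. We first measure the minimal representation. Then we replace its sets of variables by polynomials of low degree.

### 4.1 The size of the minimal representation

**Proposition 17.** If a level $t$ has size $N$, then $\operatorname{repr}(t)$ has length $O(N^22^N)$.

*Proof.* Every variable of $\operatorname{repr}(t)$ occurs in $t$. Otherwise, exchanging it with a fresh variable would fix $t$ and move $\operatorname{repr}(t)$.

Under the constant valuation $1$, the value of $t$ is at most the number of nodes on a longest branch, hence at most $N$. So the integers in $\operatorname{repr}(t)$ are at most $N$. Two sublevels that differ only in their integer are comparable. There are thus at most $(N+1)2^N$ sublevels, each of length $O(N)$. ∎

With Theorem 16(1), this shows that $\operatorname{repr}$ is optimal for levels measured by size, up to the constant in the exponent. However, it remains exponential when levels are measured by length.

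**Example 18.** Let $t_0=y$ and $t_i=\operatorname{imax}(t_{i-1},\max(x_i,x_i'))$. The level $t_m$ has length $4m+1$. Choose $M$ larger than $k+1$ for every integer $k$ in $\operatorname{repr}(t_m)$. For a set $S$ of variables among the $x_i$ and $x'_i$, let $\sigma_S$ be $M$ on $y$, $1$ on $S$, and $0$ elsewhere. The value of $t_m$ is $M$ if $S$ meets every pair $\{x_i,x_i'\}$, and at most $1$ otherwise.

Let $S$ contain exactly one variable of each pair. Some sublevel of $\operatorname{repr}(t_m)$ has value $M$ under $\sigma_S$, so it is $\mathcal A(E,y,0)$ with $E\subseteq S\cup\{y\}$. It also has value $M$ under $\sigma_{E\setminus\{y\}}$, which forces $E=S\cup\{y\}$. Hence $\operatorname{repr}(t_m)$ has at least $2^m$ sublevels.

### 4.2 Grouping the sublevels

The sublevels of this example differ only in their sets. This suggests describing all these sets at once. Let $t$ be a guarded level of length at most $N$, where $N\ge2$, and let $Y$ be the set of the variables on which its value really depends.

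**Definition 19 (Domains).** The *domains* of $t$ are the families
$$\Gamma_{x,k}=\{E\subseteq Y\mid x\in E\text{ and }\mathcal A(E,x,k)\le_{\mathcal L}t\}\qquad(x\in Y,\ k\ge0),$$
$$\Gamma_k=\{E\subseteq Y\mid\mathcal B(E,k)\le_{\mathcal L}t\}\qquad(k\ge1).$$

They depend only on the equivalence class of $t$. We now read Boolean formulas for them from the syntax of $t$.

For a guarded level $u$, the following monotone formula $\operatorname{nz}(u)$ holds at $\{x\mid\sigma(x)>0\}$ exactly when $[\![u]\!]_\sigma>0$:
$$\operatorname{nz}(0)=\bot,\qquad\operatorname{nz}(x)=x,\qquad\operatorname{nz}(s(u))=\top,\qquad\operatorname{nz}(\operatorname{imax}(u,u'))=\operatorname{nz}(u'),$$
$$\operatorname{nz}(\max(u,u'))=\operatorname{nz}(u)\vee\operatorname{nz}(u'),\qquad\operatorname{nz}(\operatorname{guard}(u,u'))=\operatorname{nz}(u)\wedge\operatorname{nz}(u').$$

A node $\nu$ of the tree of $t$ is *active* if it does not lie in the second argument of a $\operatorname{guard}$. We attach three data to it.

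- $k_\nu$ is the number of symbols $s$ strictly above $\nu$.
- $\sigma(\nu)$ is $\sigma(x)$ if $\nu$ is a leaf labelled by the variable $x$, and $0$ otherwise.
- $O_\nu$ is the conjunction of the formulas $\operatorname{nz}(u')$, over the occurrences of $\operatorname{imax}(u,u')$ and $\operatorname{guard}(u,u')$ such that $\nu$ lies in $u$.

We say that $\nu$ is *open* under $\sigma$ if $O_\nu$ holds at $\{x\mid\sigma(x)>0\}$.

**Proposition 20.** The value $[\![t]\!]_\sigma$ is the maximum of $k_\nu+\sigma(\nu)$ over the active nodes $\nu$ that are open under $\sigma$.

**Proposition 21.** Each domain is defined, on the subsets of $Y$, by a formula
$$\bigvee_{\nu\text{ active}}(O_\nu\wedge c_\nu),\tag{3}$$
where $c_\nu$ is $\top$, $\bot$, or the variable that labels $\nu$. The domains with $k>N$ are empty.

*Proof.* All the operations are monotone. So $\mathcal B(E,k)\le_{\mathcal L}t$ exactly when $t$ has value at least $k$ under the indicator of $E$. By Proposition 20, we obtain $\Gamma_k$ with $c_\nu=\top$ if $k_\nu\ge k$, with $c_\nu=x$ if $\nu$ is a leaf $x$ and $k_\nu=k-1$, and with $c_\nu=\bot$ otherwise.

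For $\Gamma_{x,k}$, take $c_\nu=x$ if $\nu$ is a leaf $x$ with $k_\nu\ge k$, and $c_\nu=\bot$ otherwise. Suppose that $O_\nu\wedge c_\nu$ holds at $E$. Then $x\in E$, and $\nu$ is open under every valuation that is positive on $E$. Hence $\mathcal A(E,x,k)\le_{\mathcal L}t$.

Conversely, let $E\in\Gamma_{x,k}$. Let $\sigma$ be $N+1$ on $x$, $1$ on the rest of $E$, and $0$ elsewhere. Then $[\![t]\!]_\sigma\ge N+1+k$. A node that is not a leaf $x$ contributes at most $N$, so some active open leaf $x$ has $k_\nu\ge k$.

The last claim follows from $k_\nu<N$. ∎

**Proposition 22.** Let $E=\{x\in Y\mid\sigma(x)>0\}$. Then $[\![t]\!]_\sigma$ is the maximum of $0$, of the numbers $k$ with $E\in\Gamma_k$, and of the numbers $\sigma(x)+k$ with $E\in\Gamma_{x,k}$.

*Proof.* These numbers are at most $[\![t]\!]_\sigma$ by Definition 19. For the converse, we may assume that $\sigma$ vanishes outside $Y$. Take a node $\nu$ that reaches the maximum in Proposition 20, and use the formulas of the previous proof. If $\sigma(\nu)>0$, then $\nu$ is a leaf $x\in E$, and $E\in\Gamma_{x,k_\nu}$. Otherwise $[\![t]\!]_\sigma=k_\nu$, and either $k_\nu=0$ or $E\in\Gamma_{k_\nu}$. ∎

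### 4.3 Polynomial sublevels

The formulas (3) are short, but they are not canonical. We convert them into polynomials, among which a canonical choice is easy.

**Definition 23.** A real multilinear polynomial $P$ in the variables $Y$ *separates* a family $\Gamma$ of subsets of $Y$ if $P(1_E)\ge1$ for $E\in\Gamma$ and $P(1_E)\le-1$ for the other subsets $E$. Here $1_E$ is the indicator of $E$.

We use the following result. Reichardt [16] shows that a formula over $\wedge$ and $\vee$ with $\ell$ occurrences of variables can be evaluated with $O(\sqrt\ell)$ quantum queries and bounded error. By Beals et al. [2], the acceptance probability is a polynomial whose degree is at most twice the number of queries.

**Theorem 24 ([16, 2]).** For every such formula $F$, there is a real polynomial $q$ of degree $O(\sqrt\ell)$ such that $0\le q\le1$ and $|q-F|\le1/3$ at every Boolean point.

**Proposition 25.** Each domain of $t$ is separated by a polynomial of degree $O(\sqrt N\log N)$. If $t$ is a nested sublevel, degree $O(\sqrt N)$ is enough.

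*Proof.* The constants $\top$ and $\bot$ can be eliminated from any non-constant formula without adding occurrences of variables. In the polynomials below, we set the variables outside $Y$ to $0$ and replace each power $x^i$ with $i\geq 1$ by $x$. Neither operation raises the degree.

Suppose first that $t$ has no $\operatorname{imax}$. We factor (3) along the tree. Writing $\nu1$ and $\nu2$ for the children of $\nu$, we set
$$F_\nu=\begin{cases}c_\nu&\text{at a leaf,}\\ c_\nu\vee F_{\nu1}&\text{at }s(u),\\ c_\nu\vee F_{\nu1}\vee F_{\nu2}&\text{at }\max(u,u'),\\ c_\nu\vee(F_{\nu1}\wedge\operatorname{nz}(u'))&\text{at }\operatorname{guard}(u,u').\end{cases}$$
By distributivity, the formula at the root is equivalent to (3). It uses each leaf of $t$ at most once. If $q$ is its polynomial from Theorem 24, then $6q-3$ separates the domain.

In the general case, fix an active node $\nu$. The subterms $u'$ that make up $O_\nu$ hang from different nodes of the branch leading to $\nu$. They are pairwise disjoint and do not contain $\nu$, so $O_\nu\wedge c_\nu$ has at most $N$ occurrences of variables. Let $q_\nu$ be its polynomial from Theorem 24. For an odd $m$, set
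$$Q_\nu=\sum_{i>m/2}\binom mi q_\nu^i(1-q_\nu)^{m-i}.$$
At Boolean points, $Q_\nu$ lies in $[0,1]$. By Hoeffding's inequality, it is within $e^{-m/18}$ of $O_\nu\wedge c_\nu$. Some $m=O(\log N)$ makes this error at most $1/(4N)$. The sum $Q$ of the at most $N$ polynomials $Q_\nu$ is then at least $3/4$ on the domain and at most $1/4$ outside it. So $4Q-2$ separates the domain. ∎

Let $d$ be the least degree of a polynomial that separates a family $\Gamma$. The coefficient vectors of the separating polynomials of degree at most $d$ form a nonempty closed convex set. This set has a unique point of least Euclidean norm, and we call $P_\Gamma$ the corresponding polynomial. A renaming only relabels the monomials, so uniqueness gives
$$P_{\pi\Gamma}=\pi P_\Gamma.\tag{4}$$

**Proposition 26.** Let $M\le(|Y|+1)^d$ be the number of multilinear monomials of degree at most $d$. The polynomial $P_\Gamma$ is computable, and its coefficients are rational numbers of $O(M^2)$ bits.

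We write a polynomial as the multiset of its nonzero terms. A term is a pair made of a reduced fraction, in binary, and a multiset of variables.

**Definition 27 (Polynomial representation).** The expression $\operatorname{poly}(t)$ is the symbol $\max$ applied to the multiset of all $\mathcal A(P_{\Gamma_{x,k}},x,k)$ and $\mathcal B(P_{\Gamma_k},k)$, over the nonempty domains of $t$.

The new sublevels $\mathcal A(P,x,k)$ and $\mathcal B(P,k)$ have values $\sigma(x)+k$ and $k$ when $P$ is positive at the indicator of $\{x'\mid\sigma(x')>0\}$. Otherwise they have value $0$.

**Theorem 28 (Upper bounds).** The map $\operatorname{poly}$ is a computable equivariant representation of the guarded levels, and $\operatorname{poly}(t)$ has the same value as $t$ under every valuation. If $t$ has length at most $N$, then $\operatorname{poly}(t)$ has length $2^{O(\sqrt N\log^2N)}$. If moreover $t$ is a nested sublevel, this length is $2^{O(\sqrt N\log N)}$.

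*Proof.* The equality of values is Proposition 22. It shows that $\operatorname{poly}(t)=\operatorname{poly}(t')$ implies $t=_{\mathcal L}t'$. Conversely, $Y$ and the domains depend only on the equivalence class of $t$. Renaming $t$ renames $Y$ and the domains, so (4) gives equivariance.

There are at most $(N+1)^2$ nonempty domains. By Proposition 26, a domain of degree $d$ contributes length $(N+1)^{O(d+1)}$. Proposition 25 then gives both bounds.

For computability, note that Propositions 21 and 22 also hold, with the same proofs, when $Y$ is replaced by any finite set containing the variables of $t$. Comparing domains over a common such set therefore decides equivalence. We obtain $Y$ as the set of the $x$ for which $t$ is not equivalent to $t[0/x]$. The domains are then computed by (3), and the polynomials by Proposition 26. ∎

## 5 Consequences for rewriting systems

We return to the $\lambda\Pi$-calculus modulo rewriting, where we allow some symbols to be AC. First-order rewriting modulo AC is covered in the same way.

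**Definition 29 (Shallow encoding).** A *shallow encoding* of the levels is a translation $t\mapsto|t|$ together with a rewrite relation such that

1. the level variables are free variables of the framework, $|\pi t|=\pi|t|$ for every renaming $\pi$, and rewriting is stable under renaming;
2. every $|t|$ has exactly one normal form, modulo AC and the names of bound variables;
3. $|t|$ and $|t'|$ have the same normal form if and only if $t=_{\mathcal L}t'$.

The first condition holds when each variable is translated by itself and each symbol by a closed term. The other two hold when the encoding is faithful and the system is terminating and Church–Rosser modulo AC. The rules may be higher-order, non-linear, or infinite in number.

**Theorem 30.** In every shallow encoding, and for every large enough $N$, some level of size at most $N$ has a normal form of size $2^{\Omega(N)}$. Some level of length at most $N$ has a normal form of size $2^{\Omega(\log^3N)}$. Here a normal form is measured as an expression, with de Bruijn indices for its bound variables.

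*Proof.* Write applications and binders as list nodes, and each maximal nest of an AC symbol as one multiset node. Two terms give the same expression exactly when they are equal modulo AC and the names of bound variables. Let $R(t)$ be the expression of the normal form of $|t|$.

A renaming $\pi$ sends a normalising reduction of $|t|$ to a normalising reduction of $|\pi t|$. By uniqueness, $R(\pi t)=\pi R(t)$. With condition 3, $R$ is an equivariant representation, and Theorem 16 applies. ∎

So a checker that builds these normal forms cannot avoid the growth by changing its strategy or by sharing equal subterms. The theorem does not apply to a checker that decides conversion without normalising, or to an encoding that numbers the variables.

## 6 Conclusion

We determined the optimal size of an equivariant representation, up to the constant in the exponent, in two settings. For levels with sharing, it is $2^{\Theta(N)}$, and the minimal representation reaches it. For nested sublevels written as trees, it is $2^{\Theta(\sqrt N\log N)}$, and it is reached by replacing the sets of variables in the sublevels by polynomial inequalities.

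For ordinary levels written as trees, the optimum lies between $2^{\Omega(\log^3N)}$ and $2^{O(\sqrt N\log^2N)}$, and we leave its value open. Without $\operatorname{guard}$, the formulas (3) have depth three, where parity is expensive. A much larger lower bound would therefore seem to need a different source of symmetry.

Finally, our upper bound concerns the length of $\operatorname{poly}(t)$, and we do not claim that it is fast to compute. It remains to be seen whether a finite rewrite system modulo AC can produce normal forms of comparable size.

## A Proofs of Section 2

*Proof of Proposition 8.* The renaming $\rho(a,b,z)$ determines its parameters. The image of $x^0_{v,0}$ gives $b_v$ and $z_v$. For $c\in C_v$, the image of $x^0_{v,\delta_c}$ then gives $a_c$.

Applying $\rho(a,b,z)$ and then $\rho(a',b',z')$ to $x_{v,w}^\varepsilon$ gives the variable of cell $(v,w+b_v+b'_v)$ and of exponent $\varepsilon+z_v+a\cdot w+z'_v+a'\cdot(w+b_v)$. Hence
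$$\rho(a',b',z')\,\rho(a,b,z)=\rho\big(a+a',\ b+b',\ z+z'+\langle a',b\rangle\big).$$
By (2), the finite nonempty set of permutations $G$ is closed under composition, so it is a group. The formula shows that the projection on $(a,b)$ is a homomorphism. It is surjective because $\rho(a,b,0)\in G$.

The formula also shows that $\tau_z\tau_{z'}=\tau_{z+z'}$ and that each $\tau_z$ commutes with every $\rho(a,b,z')$. Finally, the two products of $\rho(a,b,z)$ and $\rho(a',b',z')$ differ by the factor $\tau_\zeta$. This factor is central and is its own inverse, so it is their commutator. ∎

## B Proofs of Section 3

*Proof of Proposition 13.* We first take the clause $x_p^0\vee x_p^1$ for each cell $p$. A set without conflict satisfies these clauses exactly when it is the graph of a table $\varphi$.

For each cell $(v,w)$ where $w$ has at least two nonzero coordinates, we choose $c$ with $w_c=1$ and require
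$$\varphi(v,w)+\varphi(v,w+\delta_c)+\varphi(v,\delta_c)+\varphi(v,0)=0.$$
Set $a_{v,c}=\varphi(v,\delta_c)+\varphi(v,0)$. By induction on the number of nonzero coordinates of $w$, these equations hold exactly when
$$\varphi(v,w)=\varphi(v,0)+\sum_{c\in C_v}a_{v,c}w_c\qquad\text{for every cell }(v,w).$$

For each coordinate $c$, whose edge has ends $v$ and $v'$, we also require $a_{v,c}=a_{v',c}$. This says that the coefficients come from a single vector $a\in U$. Together, the equations say that $\varphi$ is affine. There are $O(n8^r)$ of them. Each involves four distinct cells, and so is expressed by eight clauses of four variables. ∎

*Proof of Proposition 15.* The claims on $y$, $0$ and $\max$ follow directly from Definition 14. For $\triangleright$, it is enough to treat one clause. Let $m$ be the maximum of its variables.

- If the clause is false at $E_\sigma$, then $[\![m]\!]_\sigma=0$. Both $\operatorname{imax}(u,m)$ and $\operatorname{guard}(u,m)$ have value $0$.
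- Otherwise, $0<[\![m]\!]_\sigma\le\mu(\sigma)$. For either term, the maximum of its value with $\mu(\sigma)$ is $\max(\mu(\sigma),[\![u]\!]_\sigma)$.

So both terms test the conjunction of $P$ with the clause. ∎

## C Proofs of Section 4

*Proof of Proposition 20.* We argue by induction on $t$. The root is always active and open, so the maximum is over a nonempty set. The claim is clear for $0$ and for a variable. In the other cases, the root contributes $0$.

- For $s(u)$, the active open nodes of $u$ remain so, and each contribution increases by one.
- For $\max(u,u')$, the other contributions are those of $u$ and of $u'$.
- For $\operatorname{imax}(u,u')$, they are those of $u'$, together with those of $u$ if $[\![u']\!]_\sigma>0$.
- For $\operatorname{guard}(u,u')$, they are those of $u$ if $[\![u']\!]_\sigma>0$, and there are none otherwise.

In each case, the maximum is $[\![t]\!]_\sigma$. ∎

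*Proof of Proposition 26.* Let $\mathbf p\in\mathbb R^M$ be the coefficient vector of $P_\Gamma$. It is nonzero. Each constraint of Definition 23 compares with $1$ or $-1$ the product of $\mathbf p$ by a row of zeros and ones. Let $W$ be the span of the rows whose constraint is an equality at $\mathbf p$.

We have $\mathbf p\in W$. Otherwise, a small move from $\mathbf p$ towards its orthogonal projection on $W$ would preserve the equalities and the strict inequalities, and it would decrease the norm.

Let $K$ be a matrix formed by a basis of $W$ chosen among these rows. Then $K\mathbf p=\beta$ for a vector $\beta$ with entries $\pm1$, and therefore
$$\mathbf p=K^{\mathsf T}(KK^{\mathsf T})^{-1}\beta.$$
The matrix $KK^{\mathsf T}$ has order at most $M$ and integer entries between $0$ and $M$. By Cramer's rule, the numerators and denominators of the entries of $\mathbf p$ are at most $(M+1)^{O(M)}$ in absolute value. They thus have $O(M^2)$ bits.

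To compute $P_\Gamma$, try the degrees in increasing order. For each degree, list the finitely many vectors of the above form and keep those that separate $\Gamma$. At the first degree where some remain, return the one of least norm. ∎
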